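# Double data piling survives without mixing, above an exact sample size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second data piling is the collapse of independent test data onto two points, one per class, along a direction computed from $n$ training observations, as the dimension grows and $n$ stays fixed. Existing proofs under an $m$-spiked covariance model assume $\rho$-mixing principal scores, which excludes even the multivariate $t$ distribution. We remove this assumption and determine exactly how many observations are then needed. Let $n_C=m+\lceil(1+\sqrt{8m+25})/2\rceil$. Giving each observation its own negative ridge parameter yields second data piling and asymptotically perfect classification once $n\ge n_C+1$, or $n\ge5$ if $m=1$. Only second moments of the noise are used, and $m$ may be unknown. The direction is maximal when the noise is nondegenerate. A nonlinear rule is perfect once $n\ge n_C$. Neither sample size can be lowered, for any $m$, even for multivariate $t$ data.

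**MSC2020 subject classifications:** Primary 62H30; secondary 62H25, 62C20.

**Keywords and phrases:** Data piling, factor analysis, high dimension low sample size, Ledermann bound, negative ridge.

## 1. Introduction

We study two-group classification in the high-dimension, low-sample-size (HDLSS) regime of Hall, Marron and Neeman (2005), where $p\to\infty$ and $n$ is fixed. Training data can then be projected onto two points, and the maximal data piling direction of Ahn and Marron (2010) puts these points farthest apart. Test data need not pile along it.

Chang, Ahn and Jung (2021) found a direction along which test data do pile. In their model the common covariance has $m$ eigenvalues of order $p$, the others are bounded with average $\tau^2$, and the mean difference has length of order $p^{1/2}$. Their Theorems 3.4 and 3.5 show that a projected, negatively ridged discriminant vector piles the test data, maximizes the distance between the piles, and classifies perfectly in the limit. They take $m$ as known, and assume that the principal scores are $\rho$-mixing with bounded fourth moments.

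Mixing makes the squared length of the noise in every observation close to $\tau^2p$, so that a single negative ridge can cancel it. Without mixing, these lengths can stay random in the limit (Yata and Aoshima, 2012). This happens whenever each observation carries a random scale of its own. For multivariate $t$ data, we show in Section 4.1 that the classifier of Chang, Ahn and Jung (2021) is not perfect at any fixed sample size.

In this paper, we recover second data piling without mixing, and find the smallest sample size at which this can be done. It is about $m+\sqrt{2m}$. Our construction also allows unknown $m$, unequal covariances and a much weaker mean difference, and it comes with a rate of piling. We then find the smallest sample size at which any classifier can be perfect. For $m\ge2$ it is smaller by exactly one, so perfect classification can be possible when second data piling is not.

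The closest later work is Kim, Ahn and Jung (2022), who allow two different covariances. They keep the mixing condition, so there is one noise level per group. Kim et al. (2024) extend double data piling to several groups. The spike-removing classifiers of Aoshima and Yata (2019) and Nakayama (2026) are consistent when $n\to\infty$. Tsigler et al. (2025) give finite-sample bounds for a scalar, possibly negative, ridge when the number of spikes is small relative to $n$.

Our method is a factor analysis of the $n\times n$ Gram matrix. The idea of distrusting the diagonal of a Gram matrix appears in Yata and Aoshima (2010) and Zhang, Cai and Wu (2022). Fortin, Gagliardini and Scaillet (2023) apply factor analysis to the short side of a panel. Our sample sizes are analogues of the bound of Ledermann (1937), below which ordinary factor models are generically identified (Bekker and ten Berge, 1997). That theorem does not settle our problem. Centering and group labels change the model, and unidentified parameters need not prevent correct classification. For identification we adapt the stress matrix argument of Connelly (2005); see Singer and Cucuringu (2010) for stresses of Gram matrices.

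## 2. Linear discriminant directions without mixing

### 2.1. Observation-wise negative ridges

Let $X=[X_1,\dots,X_n]$ consist of independent samples of sizes $n_1,n_2\ge2$ from two distributions on $\mathbb R^p$ with means $\mu_1,\mu_2$. Let $\bar X$ be the overall sample mean and $h\in\{0,1\}^n$ the indicator of group 1. For an independent test observation $Y$, let $\pi(Y)$ be its group. With $e_j$ the coordinate vectors, put
$$H=I_n-1_n1_n^T/n,\qquad V=1_n^\perp,\qquad a_0=Hh,\qquad a_j=He_j,\qquad G=HX^TXH/p .$$

A ridged discriminant vector has the form $Xc$, where $c\in V$ and $(G+\lambda H)c\propto a_0$. We will in effect replace $\lambda H$ by $-H\operatorname{diag}(t_1,\dots,t_n)H$, with the $t_j\ge0$ estimated from the data.

Let $\mathcal L_r$ be the set of positive semidefinite $n\times n$ matrices $L$ of rank at most $r$ with $L1_n=0$. Define
$$\Phi_h(L,t)=L+\sum_{j=0}^nt_ja_ja_j^T,\qquad R(G;h,r)=\min_{L\in\mathcal L_r,\ t\in[0,\infty)^{n+1}}\|G-\Phi_h(L,t)\|_F. \tag{2.1}$$
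The trace of $\Phi_h(L,t)$ bounds both $L$ and $t$. Thus $\Phi_h$ is proper on this domain, its image is closed, and the minimum is attained.

If the number of spikes $m$ is known, set $\hat m=m$. Otherwise let $\hat m$ be the smallest $r$ with $R(G;h,r)\le\eta_p$, for a tolerance $\eta_p$ specified below. Let $(\hat L,\hat t)$ be a measurable minimizer at $r=\hat m$, and put
$$\hat c=\operatorname{argmin}\Big\{\sum_{j=1}^n(\hat t_j+p^{-1})c_j^2:\ c\in V,\ \hat Lc=0,\ h^Tc=1\Big\}. \tag{2.2}$$
If the constraints are infeasible, $\hat c$ is arbitrary. Our direction and discriminant function are
$$\hat v=\frac{X\hat c}{\|X\hat c\|},\qquad T(Y)=\frac1p(X\hat c)^T(Y-\bar X)+\frac1n\sum_{j=1}^n\hat t_j\hat c_j. \tag{2.3}$$
The linear rule $\phi$ assigns $Y$ to group 1 if $T(Y)\ge0$, and to group 2 otherwise.

### 2.2. Concentration of the Gram matrix in high dimensions

Fix $m\ge1$. Let $U$ be an unknown nonrandom $p\times m$ matrix with orthonormal columns, the spike directions. For an observation $Y$ from group $i$, define its score and its noise by
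$$x=p^{-1/2}U^T(Y-\mu_2),\qquad \varepsilon=(I_p-UU^T)(Y-\mu_i).$$
Write $\Psi_i=\operatorname{Cov}(\varepsilon)$, $\mu=\mu_1-\mu_2$, $\nu=(I_p-UU^T)\mu$ and $\Delta_p=\|\nu\|^2/p$.

**Assumption 1.** *For $i=1,2$, $0<\operatorname{tr}\Psi_i=O(p)$.*

**Assumption 2.** *$\|\nu\|^2=O(p)$, and $\|\Psi_i\|_F/\|\nu\|^2\to0$ for $i=1,2$.*

**Assumption 3.** *In each group, $x$ converges in distribution to a law with a density on $\mathbb R^m$.*

The noise may depend on the score in any way, and nothing is assumed about it beyond second moments. The second part of Assumption 2 is the fixed-$n$ form of the condition that Aoshima and Yata (2019) use when $U$ is known. It implies that
$$\rho_p:=p^{-1}\max_i\{\|\Psi_i\|_F+(\nu^T\Psi_i\nu)^{1/2}\}=o(\Delta_p).$$
When $m$ is unknown, we require $\eta_p\to0$ and $\rho_p/\eta_p\to0$. The choice $\eta_p=1/\log p$ works whenever $\rho_p$ decays polynomially.

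**Remark 2.1.** The model of Chang, Ahn and Jung (2021) with spikes of order $p$ satisfies Assumptions 1–3, even after its mixing and fourth moment conditions are deleted. There $\Delta_p$ has a positive limit and $\rho_p=O(p^{-1/2})$. When the noise eigenvalues are bounded, Assumption 2 allows any $p^{1/4}\ll\|\nu\|\lesssim p^{1/2}$.

Let $x_j,\varepsilon_j$ be the score and noise of $X_j$. Let $\Xi_p$ have rows $x_j^T$, and put $d_j=\|\varepsilon_j\|^2/p$.

**Lemma 2.1.** *Under Assumptions 1–3, $d_j=O_P(1)$ and*
$$p^{-1}(X_j-\mu_2)^T(X_l-\mu_2)=x_j^Tx_l+\Delta_ph_jh_l+d_j1\{j=l\}+O_P(\rho_p). \tag{2.4}$$
*The same holds with test observations included. In particular,*
$$G=\Phi_h\big(H\Xi_p\Xi_p^TH,(\Delta_p,d_1,\dots,d_n)\big)+O_P(\rho_p). \tag{2.5}$$

Under mixing the $d_j$ share one limit, whereas here they are $n$ separate unknowns. Proofs are given in Appendix B, using the algebraic results of Appendix A.

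## 3. Double data piling and perfect classification

Let $s_*$ be the smallest positive integer with $\binom{s_*}2\ge m+3$. The sample sizes for classification and for piling are
$$n_C(m)=m+s_*=m+\Big\lceil\frac{1+\sqrt{8m+25}}2\Big\rceil,\qquad n_P(m)=\begin{cases}5,&m=1;\\ n_C(m)+1,&m\ge2.\end{cases}$$

| $m$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 | 50 |
|---|---|---|---|---|---|---|---|---|
| $n_C(m)$ | 5 | 6 | 7 | 9 | 10 | 16 | 28 | 61 |
| $n_P(m)$ | 5 | 7 | 8 | 10 | 11 | 17 | 29 | 62 |

### 3.1. Second data piling

**Theorem 3.1.** *Under Assumptions 1–3, let $n\ge n_P(m)$. Then $\mathbb P(\hat m=m)\to1$ and*
$$T(Y)=\begin{cases}\ \ \,(n_2/n)\Delta_p+O_P(\rho_p),&\pi(Y)=1;\\ -(n_1/n)\Delta_p+O_P(\rho_p),&\pi(Y)=2.\end{cases} \tag{3.1}$$
*Consequently $\mathbb P\{\phi(Y)=\pi(Y)\}\to1$ as $p\to\infty$.*

Following Chang, Ahn and Jung (2021), consider sequences of unit vectors $w\in\operatorname{span}\{X_j-\bar X\}$ that are independent of the test data. Such a sequence is a *second data piling direction* if $p^{-1/2}w^T(Y-Y')\xrightarrow{P}0$ for independent $Y,Y'$ from the same group.

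**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that $\Delta_p\to\Delta>0$ and $1/d_j=O_P(1)$ for all $j$. Then $\gamma_p=p^{1/2}/\|X\hat c\|$ is bounded away from $0$ and $\infty$ in probability, and $\hat v$ is a second data piling direction. For every second data piling direction $w$, and test observations with $\pi(Y_i)=i$,*
$$p^{-1/2}w^T(Y_1-Y_2)=\gamma_p\Delta\,w^T\hat v+o_P(1). \tag{3.2}$$

Hence $\hat v$ maximizes the distance between the piles, and any other maximizer is asymptotically parallel to it.

### 3.2. Perfect classification with one fewer observation

A nonlinear rule can use the test observation in the fit. Let $G^+$ be the centered Gram matrix of $X_1,\dots,X_n,Y$, defined like $G$. The two possible label vectors are $h^{(1)}=(h^T,1)^T$ and $h^{(2)}=(h^T,0)^T$.

Let $\tilde m=m$ if $m$ is known. Otherwise let $\tilde m$ be the smallest $r$ with $\min_iR(G^+;h^{(i)},r)\le\eta_p$. Define
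$$\psi(Y)=\operatorname{argmin}_{i=1,2}R(G^+;h^{(i)},\tilde m).$$

**Theorem 3.3.** *Under Assumptions 1–3, let $n\ge n_C(m)$. Then $\mathbb P\{\psi(Y)=\pi(Y)\}\to1$ as $p\to\infty$.*

### 3.3. Necessity of the sample sizes

Let $\mathcal T_m$ be the class of model sequences in which group $i$ has the law of
$$\mu_i+\zeta(p^{1/2}Uz+g),\qquad z\sim N_m(0,I),\quad g\sim N_p(0,I),\quad \zeta=(3/\chi_5^2)^{1/2}, \tag{3.3}$$
with $z,g,\zeta$ independent. We require that $\|\mu\|^2/p$ has a finite positive limit and that $p^{-1/2}U^T\mu\to0$.

These are multivariate $t$ laws with common covariance $\Sigma=pUU^T+I_p$. They satisfy Assumptions 1–3, and every assumption of Chang, Ahn and Jung (2021) except mixing.

The error of a rule is the average of its two misclassification probabilities. For a given unit vector $w$, let $\operatorname{err}(w)$ be the smallest error of a rule based on $w^TY$ when all parameters are known. Since the $t$ density is symmetric and unimodal,
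$$\operatorname{err}(w)=\bar F\big(|w^T\mu|/\{2(w^T\Sigma w)^{1/2}\}\big), \tag{3.4}$$
where $\bar F$ is the survival function of $\zeta g_1$.

**Theorem 3.4.** *Fix $m\ge1$ and $n_1,n_2\ge2$. There is $\kappa>0$ with the following properties.*

*(i) If $n<n_C(m)$, then for every sequence of classifiers there is a member of $\mathcal T_m$ under which the error has limit superior at least $\kappa$.*

*(ii) If $n<n_P(m)$, then for every sequence of unit vectors $w\in\mathbb R^p$ computed from the training data, there is a member of $\mathcal T_m$ with $\limsup_p\mathbb E\operatorname{err}(w)\ge\kappa$.*

Part (ii) rules out piling on two distinct points. It covers directions outside the span of the data, and it holds even if an oracle supplies the intercept.

## 4. Examples

In this section, $P$ is the orthogonal projection of $\mathbb R^n$ onto $\{1_n,h\}^\perp$.

### 4.1. Multivariate $t$ data

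Let $(\hat\lambda_i,\hat u_i)$, $i\le n-2$, be the ordered eigenpairs of the pooled sample covariance, and let $\bar\lambda$ be the mean of $\hat\lambda_{m+1},\dots,\hat\lambda_{n-2}$. Put $c_0=h/n_1-(1_n-h)/n_2$, so that $Xc_0$ is the sample mean difference. The direction of Chang, Ahn and Jung (2021, (2.5) and (3.3)) is
$$v_{\hat\alpha}\propto\Big(I_p-\sum_{i\le m}\frac{\hat\lambda_i}{\hat\lambda_i-\bar\lambda}\hat u_i\hat u_i^T-\sum_{m<i\le n-2}\hat u_i\hat u_i^T\Big)Xc_0 .$$

**Proposition 4.1.** *For every member of $\mathcal T_m$ and every fixed $n\ge m+3$, $\liminf_p\mathbb E\operatorname{err}(v_{\hat\alpha})>0$.*

Theorems 3.1 and 3.2 both apply to these models once $n\ge n_P(m)$.

### 4.2. Unequal leading eigenspaces

Kim, Ahn and Jung (2022) allow each group its own leading eigenspace. If $U$ spans the sum of the two, the limiting scores may lie on proper affine subspaces. Mixing can be removed in this case too.

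**Proposition 4.2.** *Let Assumptions 1 and 2 hold with $\Delta_p\to\Delta>0$. Suppose that in group $i$ the score converges in distribution to a law with a density on an affine subspace of dimension $m_i\ge1$, and that the directions of the two subspaces span $\mathbb R^m$. If $m,m_1,m_2$ are known and $n_i\ge n_P(m_i)$, then a linear discriminant function computed from the training data satisfies (3.1) with remainder $o_P(1)$.*

## 5. Discussion

Under mixing, the construction of Chang, Ahn and Jung (2021) works with $m+3$ observations. Without mixing, $n_P(m)$ observations are necessary and sufficient. So in the range $m+3\le n<n_P(m)$ their mixing condition cannot simply be deleted, whatever direction is used.

Problem (2.1) is nonconvex, and our theorems concern its global minimizer. Its size does not depend on $p$, but we have not studied algorithms for it or finite-$p$ performance. The sample sizes in Proposition 4.2 are not claimed to be sharp. The exact sample sizes for more than two groups are also left open.

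## Appendix A: On identifiability

Here the number of observations is $N$, which will be $n$ or $n+1$. The objects $H,V,a_j,\mathcal L_m$ are defined for this $N$. Labels are indicators $h_A$ of sets $A$ with $2\le|A|\le N-2$, and we write $\Phi_A$ for $\Phi_{h_A}$. A *nested pair* is a pair of such sets $A\subset B$ with $|B|=|A|+1$.

Let $\mathbb S$ be the space of symmetric matrices that annihilate $1_N$, viewed as quadratic forms on $V$. For $\Xi\in\mathbb R^{N\times m}$ and $t\in\mathbb R^{N+1}$, put
$$L_\Xi=H\Xi\Xi^TH,\qquad F_A(\Xi,t)=\Phi_A(L_\Xi,t),\qquad K=K(\Xi)=\{c\in V:\Xi^Tc=0\}.$$
For almost every $\Xi$, $\dim K=s:=\max(N-m-1,0)$. Let $\omega=\binom{s+1}2-N$. If $s\ge1$, then $\omega=\binom s2-m-1$. Hence
$$\omega\ge2\iff N\ge n_C(m)+1. \tag{A.1}$$

With $\ell_A(\Omega)=h_A^T\Omega h_A$, define the spaces of stresses
$$W(\Xi)=\{\Omega\in\mathbb S:\Omega\Xi=0,\ \operatorname{diag}\Omega=0\},\qquad W_A(\Xi)=\{\Omega\in W(\Xi):\ell_A(\Omega)=0\}.$$
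The derivative of $F_A$ sends $(\dot\Xi,\dot t)$ to $H(\Xi\dot\Xi^T+\dot\Xi\Xi^T)H+\sum_j\dot t_ja_ja_j^T$. So at every point,
$$W_A(\Xi)\text{ is the orthogonal complement in }\mathbb S\text{ of the range of }dF_A. \tag{A.2}$$

### A.1. Stress matrices

**Lemma A.1.** *The following hold for almost every $\Xi$.*

*(a) $\dim W=\max(\omega,0)$. If $\omega\ge1$, then $W$ contains a matrix of rank $s$.*

*(b) If $\omega\ge1$, then no $\ell_A$ vanishes identically on $W$.*

*(c) If $\omega\ge2$, then $\ell_A,\ell_B$ are linearly independent on $W$ for every nested pair.*

*(d) If $\omega\ge2$, then every $W_A$ contains a matrix of rank $s$.*

*Proof.* Off a proper algebraic set, Cramer's rule gives bases of $W$ and $W_A$ that are polynomial in $\Xi$. So each rank or proportionality statement below either holds almost everywhere or fails almost everywhere. Permuting the rows of $\Xi$ shows that the alternative is unchanged when the sets involved are permuted.

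(a) The case $s=0$ is trivial. Otherwise let the columns of $C\in\mathbb R^{N\times s}$ be a basis of $K$, and let $b_j^T$ be its rows. Then $W$ consists of the matrices $CQC^T$ with $Q$ symmetric and $b_j^TQb_j=0$ for all $j$.

Consider the tuples $(b_1,\dots,b_N)$ for which the $b_jb_j^T$ span a space of dimension $\min\{N,\binom{s+1}2\}$ and, if $\omega\ge1$, some nonsingular $Q$ vanishes at every $b_j$. This set is open, and is invariant under rescaling each $b_j$ by a nonzero number. It is nonempty for $\omega\le0$, because rank-one matrices span the symmetric matrices. For $\omega\ge1$, take $Q=\operatorname{diag}(1,\dots,1,-1)$. A quadratic form vanishing on the zero set of $Q$ is a multiple of $Q$. So the $bb^T$ with $b^TQb=0$ span a space of dimension $\binom{s+1}2-1\ge N$, and the set is again nonempty.

Choose a tuple in this set in which any $s$ vectors are independent. Since $N>s$, it satisfies a linear relation with all coefficients nonzero. After rescaling, $\sum_jb_j=0$. The tuple then arises from any $\Xi$ such that the columns of $[1_N,\Xi]$ form a basis of $\ker C^T$. Thus (a) holds on an open set, and hence almost everywhere.

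For the other parts we use the following fact, for $2\le k\le N-2$:
$$\text{if }\Omega\in W\text{ and }\ell_A(\Omega)=0\text{ for all }|A|=k,\text{ then }\Omega=0. \tag{A.3}$$
To see this, take distinct $i,j,i',j'$ and a set of $k-2$ other indices. Adjoin one of $i,j$ and one of $i',j'$, and take the alternating sum of the four values of $\ell$. This gives $\Omega_{ii'}-\Omega_{ji'}=\Omega_{ij'}-\Omega_{jj'}$. So $\Omega_{il}-\Omega_{jl}$ is constant over $l\ne i,j$. These differences sum to zero, so they vanish. The off-diagonal entries of each column are therefore equal. They too sum to zero, which proves (A.3).

(b) If this failed for one set of size $k$, it would fail for all of them, contradicting (A.3).

(c) If this failed, $\ell_A$ and $\ell_B$ would be proportional for all nested pairs of sizes $k,k+1$. The inclusion graph on these sets is connected, so by (b) all $\ell_A$ with $|A|=k$ would be proportional. Since $\dim W\ge2$, this contradicts (A.3).

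(d) By (a), $\Omega\mapsto\det(\Omega|_K)$ is a nonzero polynomial of degree $s$ on $W$. If (d) failed for size $k$, every $\ell_A$ with $|A|=k$ would divide it. Proportionality of the $\ell_A$ would then split the $k$-sets into at most $s<N$ classes.

The symmetric group on $N$ letters permutes these classes, and this action has a nontrivial kernel. Here $N\ge6$, so the kernel contains the alternating group, which is transitive on $k$-sets. There is thus a single class, again contradicting (A.3). □

The matrices $\Omega\in\mathbb S$ with $\Omega\Xi=0$ form the dual of the space of quadratic forms on $K$. So (a)–(c) give two facts for almost every $\Xi$.

- **(I1)** If $\omega\ge1$, the $N+1$ forms $a_0a_0^T,\dots,a_Na_N^T$ are linearly independent on $K$.
- **(I2)** If $\omega\ge2$ and $A\subset B$ is a nested pair, the $N+2$ forms $h_Ah_A^T$, $h_Bh_B^T$, $a_1a_1^T,\dots,a_Na_N^T$ are linearly independent on $K$.

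### A.2. Uniqueness and stability

If $L_\Xi$ has rank $m$ and $L_p,L_p'\to L_\Xi$ in $\mathcal L_m$, then, as forms on $K$,
$$(L_p-L_p')|_K=o(\|L_p-L_p'\|). \tag{A.4}$$
Indeed, write the forms in blocks for $V=K^\perp\oplus K$. Near $L_\Xi$, the last block is $L_{22}=L_{21}L_{11}^{-1}L_{12}$. This is a smooth function of the other blocks, with zero derivative at $L_\Xi$.

In the next two lemmas, all parameter pairs belong to $\mathcal L_m\times[0,\infty)^{N+1}$.

**Lemma A.2.** *Let $N\ge n_P(m)$. For almost every $\Xi$ and every $t$, the following hold.*

*(i) If $\Phi_A(L',t')=\Phi_A(L_\Xi,t)$, then $(L',t')=(L_\Xi,t)$.*

*(ii) If $(L_p,t_p)\to(L_\Xi,t)$ and $\delta_p=\|\Phi_A(L_p',t_p')-\Phi_A(L_p,t_p)\|\to0$, then $\|L_p'-L_p\|+\|t_p'-t_p\|=O(\delta_p)$.*

*Proof.* (i) First suppose $\omega\ge2$. Let $Z_A$ be the complex Zariski closure of the image of $F_A$. It is an irreducible cone, invariant under translation along each $a_ja_j^T$.

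We use generic smoothness (Hartshorne, 1977, Lemma III.10.5). For a dominant polynomial map from a complex affine space to an irreducible variety, there is a nonempty Zariski open set of points whose image is a smooth point and at which the derivative maps onto the tangent space. By translation invariance, this set can be taken to contain $(\Xi,t)$ for almost every real $\Xi$ and every $t$. In particular, $Z_A$ has codimension $\omega-1$.

Write $L'=L_{\Xi'}$. The range of $dF_A$ at $(\Xi',t')$ lies in the same tangent space, so $W_A(\Xi)\subset W_A(\Xi')$ by (A.2). By Lemma A.1(d), some $\Omega\in W_A(\Xi)$ has range $K(\Xi)$. Since $\Omega\Xi'=0$, both $L'$ and $L_\Xi$ vanish on $K(\Xi)$. Now (I1) gives $t'=t$, and then $L'=L_\Xi$.

By (A.1), the remaining case is $m=1$, $N=5$, where $\omega=1$. Passing to the complement if needed, take $A=\{1,2\}$. Translate $\Xi=(\xi_1,\dots,\xi_5)^T$ so that $\xi_5=0$. For distinct $i,j,k,l$ with $k,l\notin A$,
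$$(e_i-e_j)^TF_A(\Xi,t)(e_k-e_l)=(\xi_i-\xi_j)(\xi_k-\xi_l).$$
So the image determines
$$q_1=(\xi_1-\xi_2)\xi_3,\quad q_2=(\xi_1-\xi_2)\xi_4,\quad q_3=(\xi_1-\xi_3)\xi_4,\quad q_4=(\xi_1-\xi_4)\xi_3.$$
Almost everywhere, $q_1$ and $q_2$ are nonzero and distinct. Every solution then has $\xi_3/\xi_4=q_1/q_2$ and $\xi_3\xi_4=(q_2q_4-q_1q_3)/(q_1-q_2)$. This determines $(\xi_3,\xi_4)$ up to a common sign. Next $q_3$ gives $\xi_1$, and $q_1$ gives $\xi_2$. Hence $L'=L_\Xi$, and $t'=t$ by (I1).

(ii) By properness and (i), $(L_p',t_p')\to(L_\Xi,t)$. Restricting to $K$ and using (I1) and (A.4),
$$\|t_p'-t_p\|\le O(\delta_p)+o(\|L_p'-L_p\|).$$
Also $\|L_p'-L_p\|\le\delta_p+O(\|t_p'-t_p\|)$. Together these give the claim. □

**Lemma A.3.** *Let $\omega\ge2$, let $A,B$ be a nested pair in either order, and fix $\Delta\ge0$. For almost every $\Xi$, whenever $(L_p,t_p)\to(L_\Xi,t)$ with $t_0=\Delta$ and $t_{p,0}>0$,*
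$$\liminf_p R\big(\Phi_A(L_p,t_p);h_B,m\big)/t_{p,0}>0.$$

*Proof.* Let $\Delta>0$. If $Z_A=Z_B$, then $Hh_Bh_B^TH$ is tangent to $Z_A$ everywhere. Then $W_A\subset W_B$ almost everywhere, contradicting Lemma A.1(c). Both varieties are irreducible and have the same dimension, so $Z_A\not\subset Z_B$.

By the invariances of $Z_B$, whether $F_A(\Xi,t)\in Z_B$ depends only on $\Xi/\sqrt{t_0}$ when $t_0>0$. It therefore holds at $t_0=\Delta$ only for $\Xi$ in a proper algebraic set. Off this set, the limit $F_A(\Xi,t)$ is at positive distance from $Z_B$.

Let $\Delta=0$. Then $\Phi_A(L_\Xi,t)=\Phi_B(L_\Xi,t)$, so the residual $\delta_p$ in the statement tends to zero. By properness and Lemma A.2(i) for $B$, its minimizers $(L_p',t_p')$ tend to $(L_\Xi,t)$. The difference of the two images is $L_p-L_p'$ plus a combination of the $N+2$ forms in (I2), one of whose coefficients is $t_{p,0}$. The two inequalities in the proof of Lemma A.2(ii), with (I2) in place of (I1), give $t_{p,0}=O(\delta_p)$. □

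### A.3. Configurations that cannot be distinguished

Call $(\Xi,t)$ *regular* for $A$ if all $t_j>0$ and $W_A(\Xi)=0$. By (A.2), $F_A$ is a submersion at such a point. The condition $W_A(\Xi)=0$ is open and depends only on $K(\Xi)$.

**Lemma A.4.** *If $N\le n_C(m)$ and $A\subset B$ is a nested pair, then $F_A(\theta)=F_B(\theta')$ for some $\theta$ regular for $A$ and some $\theta'$ regular for $B$.*

*Proof.* Here $\omega\le1$. Take $\Xi$ as in Lemma A.1, and put $t^\circ=(0,1,\dots,1)$ and $\Gamma^\circ=F_A(\Xi,t^\circ)=F_B(\Xi,t^\circ)$.

If $\omega\le0$, then $W=0$. So each map is a submersion at $(\Xi,t^\circ)$ even with $t_0$ held fixed. By the implicit function theorem, each takes the value $\Gamma^\circ$ at a nearby point with $t_0>0$.

If $\omega=1$, let $\Omega$ span $W$ and let $k=|A|$. By Lemma A.1(b), $\ell(\Omega)$ is nonzero on all sets of size $k$ or $k+1$. Its sum over the $k$-sets is $\binom{N-2}{k-2}1_N^T\Omega1_N=0$. If it had opposite signs on every nested pair, connectedness would give all $k$-sets the same sign, which is impossible. After permuting the rows of $\Xi$ and changing the sign of $\Omega$, we may thus assume $\ell_A(\Omega)>0$ and $\ell_B(\Omega)>0$.

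Both maps are then submersions at $(\Xi,t^\circ)$. Lift the line $u\mapsto\Gamma^\circ+u\Omega$ through $F_A$ to a smooth curve starting at this point. Differentiating at $u=0$ and pairing with $\Omega$ gives $\dot t_0\,\ell_A(\Omega)=\|\Omega\|_F^2$. So the lift is regular for small $u>0$. The same holds for $B$. □

**Lemma A.5.** *If $N=n_P(m)-1$, there are at most three points $(\Xi^{(l)},t^{(l)})$, regular for $A$, with the same image under $F_A$ and with $\bigcap_lK(\Xi^{(l)})=\{0\}$.*

*Proof.* Let $\mathcal E=\operatorname{span}\{a_ja_j^T:0\le j\le N\}$. These generators are independent. Indeed, evaluating $\sum_jt_ja_ja_j^T$ on $(e_i-e_j,e_k-e_l)$, with distinct $i,k\in A$ and $j,l\notin A$, gives $t_0$. When $t_0=0$, evaluating it on $(e_i-e_j,e_i-e_k)$ for any distinct $i,j,k$ gives $t_i$.

It suffices to find matrices $L_{\Xi^{(l)}}$ that agree modulo $\mathcal E$, have $W_A=0$, and have no common kernel in $V$. Positivity then follows by adding the same large vector to every $t^{(l)}$.

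*Case $m=1$.* Here $N=4$, $\dim\mathbb S=6$, and we may take $A=\{1,2\}$. The space $\mathcal E$ is the kernel of $\Gamma\mapsto(e_1-e_2)^T\Gamma(e_3-e_4)$. So all $\Xi$ with $(\xi_1-\xi_2)(\xi_3-\xi_4)=1$ give the same matrix modulo $\mathcal E$. At each of them $F_A$ is a submersion, since rescaling $\Xi$ changes this product. Take $(1,0,1,0)$, $(2,0,\frac12,0)$ and $(2,1,1,0)$. Together with $1_4$, they span $\mathbb R^4$.

For $m\ge2$ we have $\omega\le1$. By Lemma A.1, the $s$-dimensional subspaces $K\subset V$ with $W_A=0$ form a nonempty Zariski open set $\mathcal O$ of the Grassmannian. We need the following splitting.

Let $E$ be a nondegenerate form with exactly $k$ negative and at least $k$ positive eigenvalues. Let $\mathcal O'$ be a dense open set of $k$-dimensional subspaces. Then $E=L-L'$ for positive semidefinite forms whose kernels belong to $\mathcal O'$ and meet only in zero.

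To prove this, choose $K\in\mathcal O'$ on which $E$ is negative definite, and a $k$-dimensional $K'$ in its $E$-orthogonal complement. Move $K'$ slightly into $\mathcal O'$, and replace $K$ by its projection on the $E$-orthogonal complement of $K'$. For a small move, $K$ stays negative definite and in $\mathcal O'$. Let $M$ be the $E$-orthogonal complement of $K\oplus K'$. Then $E$ is positive definite on $K'\oplus M$. On $K\oplus K'\oplus M$, take
$$L=0\oplus E\oplus2E,\qquad L'=(-E)\oplus0\oplus E.$$

*Case $m\ge3$.* Since $\binom s2\le m+2<\binom{m+1}2$, we have $s\le m$. The form $E=-\sum_{j=1}^sa_ja_j^T+\sum_{j=s+1}^{N-1}a_ja_j^T$ lies in $\mathcal E$ and has $s$ negative and $m$ positive eigenvalues on $V$. Splitting it with $\mathcal O'=\mathcal O$ gives two matrices of rank $m$ with the required properties.

*Case $m=2$.* Here $N=6$ and $s=3$. Vectors lying in some member of $\mathcal O$ are dense in $V$. Choose such a vector $c$ with three positive and three negative entries, and with $h_A^Tc\ne0$.

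Put $E=\sum_{j=1}^6c_j^{-1}a_ja_j^T$. The form $\operatorname{diag}(1/c_j)$ on $\mathbb R^6$ has signature $(3,3)$. For this form $c$ is isotropic, with orthogonal complement $V$. So $Ec=0$, and $E$ has signature $(2,2)$ on $V/\langle c\rangle$.

The space $\mathcal E_c=\{E'\in\mathcal E:E'c=0\}$ has dimension $7-5=2$, because the $a_j$ span $V$ and all $a_j^Tc\ne0$. Let $\mathcal O'$ consist of the planes $K/\langle c\rangle$ such that $c\in K\in\mathcal O$ and no nonzero member of $\mathcal E_c$ vanishes identically on $K$. Each of these two conditions is Zariski open and can be met. For the second, note that two nonproportional forms stay nonproportional on some plane. So $\mathcal O'$ is dense and open.

Splitting $E$ gives $L,L'$ of rank 2 whose kernels in $V$ meet in $\langle c\rangle$. The rank-2 forms on $V$ make up a manifold of dimension 9, and $9+7=\dim\mathbb S+1$. So the fiber of $\Phi_A$ through $(L',t')$ is locally a smooth curve. Its velocity $\dot L$ is a nonzero member of $\mathcal E$ that vanishes as a form on $\ker L'$, by (A.4). Hence $\dot L\notin\mathcal E_c$. A nearby point $L''$ of the curve therefore has $L''c\ne0$. Take $L,L',L''$. □

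## Appendix B: Technical details

### B.1. Proof of Lemma 2.1, and a reduction

We have $X_j-\mu_2=p^{1/2}Ux_j+h_j\nu+\varepsilon_j$, with $U^T\nu=U^T\varepsilon_j=0$. For $j\ne l$ from groups $i$ and $i'$,
$$\mathbb E(\varepsilon_j^T\varepsilon_l)^2=\operatorname{tr}(\Psi_i\Psi_{i'})\le\|\Psi_i\|_F\|\Psi_{i'}\|_F,\qquad \mathbb E(\nu^T\varepsilon_j)^2=\nu^T\Psi_i\nu,\qquad \mathbb Ed_j=\operatorname{tr}\Psi_i/p.$$
The lemma follows from Markov's inequality. □

Collect the scores, the $d_j$, and the remainders in (2.4) divided by $\rho_p$, for the training and test observations. This finite array is tight, and $\hat m$, $T(Y)$ and $\psi(Y)$ are functions of it. Every subsequence has a further subsequence along which the array converges in law and $\Delta_p\to\Delta\ge0$. It suffices to prove each claim along such subsequences.

By Skorokhod's representation, we may take the convergence to be almost sure. Write $\Xi$ for the limiting score matrix and $D$ for the limit of $\operatorname{diag}(d_j)$. Under Assumption 3, $\Xi$ has a density, so it avoids the null sets of Appendix A. We use this reduction in Sections B.2–B.4 and B.7.

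### B.2. Proof of Theorem 3.1

By (2.5), $R(G;h,m)=O(\rho_p)$. By Lemma A.2(i), the limit of $G$ lies outside the closed image of $\mathcal L_{m-1}\times[0,\infty)^{n+1}$. Hence $\hat m=m$ for large $p$. The fitted matrix is then within $O(\rho_p)$ of the main term of (2.5), and Lemma A.2(ii) gives
$$\hat L-L_{\Xi_p}=O(\rho_p),\qquad \hat t_j-d_j=O(\rho_p)\quad(1\le j\le n). \tag{B.1}$$

We next bound $\hat c$. The columns of $\hat\Xi=\hat L\Xi(\Xi^TH\Xi)^{-1}$ eventually span the range of $\hat L$, and $\hat\Xi\to H\Xi$. With $M=[h,1_n,\hat\Xi]$ and $Q=\operatorname{diag}(\hat t_j+p^{-1})^{-1}$,
$$\hat c=QM(M^TQM)^{-1}e_1. \tag{B.2}$$
By Cramer's rule and the Cauchy–Binet formula, this is a convex combination of the vectors $M_I^{-T}e_1$, padded with zeros. Here $M_I$ runs over the nonsingular submatrices formed by $m+2$ rows, with weights proportional to $(\det M_I)^2\prod_{j\in I}Q_{jj}$ (Ben-Tal and Teboulle, 1990).

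If $I$ lies within one group, then $M_I$ is singular. Otherwise $\det M_I\to\det[h,1_n,\Xi]_I$, which is nonzero almost surely. So the constraints are eventually feasible and $\hat c=O(1)$, however small the $\hat t_j$ are.

Since $\hat L\hat c=0$, (B.1) gives $H\Xi_p\Xi_p^T\hat c=O(\rho_p)$. As $H\Xi$ has full column rank, $\Xi_p^T\hat c=O(\rho_p)$. Let $y$ be the score of $Y$ and $\bar x$ the mean training score. By (2.4),
$$T(Y)=\hat c^T\Xi_p(y-\bar x)+\Delta_p\Big(1\{\pi(Y)=1\}-\frac{n_1}n\Big)+\frac1n\sum_{j=1}^n(\hat t_j-d_j)\hat c_j+O(\rho_p). \tag{B.3}$$
This proves (3.1). Perfect classification follows from $\rho_p=o(\Delta_p)$. □

### B.3. Proof of Theorem 3.2

Now $D$ is positive definite. By (B.2), $\hat c$ converges to the minimizer $c^*$ of $c^TDc$ over $\{c\in K(\Xi):h^Tc=1\}$. So
$$\gamma_p^{-2}=\hat c^TG\hat c\to\Delta+c^{*T}Dc^*\in(0,\infty).$$
Since $p^{-1/2}\hat v^T(Y-Y')=\gamma_p\{T(Y)-T(Y')\}$, the direction $\hat v$ piles the test data.

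Write a second data piling direction as $w=p^{-1/2}Xc_p$ with $c_p\in V$. Then $c_p^TGc_p=1$, so $c_p=O_P(1)$ by (2.5) and $1/d_j=O_P(1)$. Add $c_p$ to the array of Section B.1, and let $c$ be its limit.

By (2.4), piling forces $c^T\Xi(y-y')=0$, where $y,y'$ are the limiting test scores. The vector $y-y'$ has a density and is independent of $\Xi^Tc$. Hence $c\in K(\Xi)$ almost surely, and
$$p^{-1/2}w^T(Y_1-Y_2)\to\Delta h^Tc.$$
The first-order condition for $c^*$ gives $c^TDc^*=(h^Tc)\,c^{*T}Dc^*$. Therefore
$$\gamma_pw^T\hat v=\frac{c_p^TG\hat c}{\hat c^TG\hat c}\to\frac{\Delta h^Tc+c^TDc^*}{\Delta+c^{*T}Dc^*}=h^Tc.$$
The last two displays give (3.2). □

### B.4. Proof of Theorem 3.3

Take $N=n+1$. Then $\omega\ge2$ by (A.1), and the two labelings form a nested pair. At rank $m$, the residual of the true labeling is $O(\rho_p)$. By Lemma A.3, the residual of the false labeling is eventually at least a positive multiple of $\Delta_p$, minus $O(\rho_p)$. So the true labeling wins at rank $m$.

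At every smaller rank, both residuals have positive limits. For the true labeling this is Lemma A.2(i). For the false one it follows from Lemma A.3 if $\Delta>0$, and from Lemma A.2(i) if $\Delta=0$. Hence $\tilde m=m$ for large $p$. □

### B.5. Proof of Theorem 3.4

We put a prior on $\mathcal T_m$. Let $[\Lambda,\beta,\beta_0]\in\mathbb R^{p\times(m+2)}$ be the first $p$ rows of an infinite array of independent standard normal variables. Let $t_0$ be an independent standard exponential variable. Set
$$U=\Lambda(\Lambda^T\Lambda)^{-1/2},\qquad \mu=t_0^{1/2}\beta,\qquad \mu_2=p\beta_0.$$
Almost every realization is a member of $\mathcal T_m$. By the reverse Fatou lemma, it suffices to bound the prior mean of the error below, for large $p$, by a positive constant that does not depend on the procedure.

Let $X$ now hold $N$ observations, with $N=n+1$ in (i) and $N=n$ in (ii). We make two changes. Each alters the joint law of $(\Lambda,\mu,X)$ by $o(1)$ in total variation.

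First, replace $p^{1/2}U$ by $\Lambda$ in (3.3). This amounts to changing the covariance of each $z$ from $I_m$ to $\Lambda^T\Lambda/p$, which tends to $I_m$.

Second, keep $\tilde X=XH$ and replace the sample mean $\bar X$ by $p\beta_0$. Neither $\tilde X$ nor $\bar X-p\beta_0$ involves $\beta_0$. Given all the other variables, this change shifts the law $N_p(0,p^2I)$ by a vector of norm $O_P(p^{1/2})$, which costs $O_P(p^{-1/2})$ in total variation.

The data now consist of $\tilde X$ and the independent vector $\beta_0$. Let $\Xi$ have rows $\zeta_jz_j^T$, and put $t=(t_0,\zeta_1^2,\dots,\zeta_N^2)$. Then $\theta=(\Xi,t)$ has a continuous positive density on $\mathbb R^{N\times m}\times(0,\infty)^{N+1}$. If $A$ indexes group 1, then given $\theta$ the rows of $\tilde X$ are independent $N(0,\Gamma)$, where $\Gamma=F_A(\theta)$.

Let $\mathcal B$ be a neighborhood of a regular point $\theta^\circ$. By the local form of a submersion,
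$$\mathbb P(\theta\in\mathcal B,\ \Gamma\in\cdot\,)\text{ dominates a positive multiple of Lebesgue measure near }F_A(\theta^\circ). \tag{B.4}$$

(i) By Lemma A.4 and (B.4), the laws of $\Gamma$ under the two test labels dominate a common nonzero measure that does not depend on $p$. The law of the data given $\Gamma$ does not depend on the label. So the sum of the two error probabilities is at least the mass of this measure, minus $o(1)$.

(ii) A procedure may ignore observations, so we can assume $n=n_P(m)-1$. Take the points of Lemma A.5. Since their kernels meet only in zero, there are bounded neighborhoods $\mathcal B_l$ of these points, a constant $C$, and a measurable index $l(c)$ such that
$$\|c\|\le C\|\Xi^Tc\|\qquad\text{for all }c\in V\text{ and }(\Xi,t)\in\mathcal B_{l(c)}. \tag{B.5}$$

Put $c=\Gamma^\dagger\tilde X^Tw$, where $\dagger$ denotes the Moore–Penrose inverse. This vector is conditionally independent of $\theta$ given $\Gamma$. By (B.4), applied on a ball common to all $l$,
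$$\mathbb P(\theta\in\mathcal B_{l(c)})=\sum_l\int\mathbb P\{l(c)=l\mid\Gamma\}\,\mathbb P(\theta\in\mathcal B_l,\ d\Gamma)\ge2\kappa_0,$$
where $\kappa_0>0$ depends on neither $p$ nor $w$.

Given $\theta$ and the data, the rows of $[\Lambda,\beta]$ are independent and Gaussian with covariance at most $I_{m+1}$. The conditional mean of this matrix is $\tilde X\Gamma^\dagger[\Xi,t_0^{1/2}h]$. Since $\|w\|=1$,
$$\mathbb E\big\{\|\Lambda^Tw-\Xi^Tc\|^2+(\beta^Tw-t_0^{1/2}h^Tc)^2\big\}\le m+1.$$
By Markov's inequality and (B.5), there is a constant $C'$ such that, with probability at least $\kappa_0$,
$$|w^T\mu|\le C'(1+\|\Lambda^Tw\|).$$
This event has probability at least $\kappa_0-o(1)$ in the original model. With probability tending to one, $w^T\Sigma w=1+p\|U^Tw\|^2\ge1+\|\Lambda^Tw\|^2/2$. So the argument of $\bar F$ in (3.4) is bounded by a constant with probability at least $\kappa_0-o(1)$. This proves (ii). □

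### B.6. Proof of Proposition 4.1

Let $(\varphi_i,f_i)$ be the ordered eigenpairs of $PGP$ on the range of $P$, and let $\bar\varphi$ be the mean of the $\varphi_i$ with $i>m$. Then $\hat u_i=Xf_i/(p\varphi_i)^{1/2}$, and $v_{\hat\alpha}\propto Xc$ with
$$c=c_0-MPGc_0,\qquad M=\sum_{i\le m}\frac{f_if_i^T}{\varphi_i-\bar\varphi}+\sum_{i>m}\frac{f_if_i^T}{\varphi_i}.$$
Also $\|U^Tv_{\hat\alpha}\|=\|\Xi_p^Tc\|/(c^TGc)^{1/2}$.

Evaluate this at $G=H(\Xi\Xi^T+\Delta hh^T+D)H$, where $\Delta=\lim\Delta_p$, $P\Xi=\Xi$, $\Xi^T\Xi=I_m$ and $D=I+uD_1$. Choose the diagonal matrix $D_1$ so that $D_1c_0$ is the first column of $\Xi$.

At $u=0$, the $\varphi_i$ equal 2 for $i\le m$ and 1 otherwise. So $M$ is continuous there and equals $P$. Since $PGc_0=uPD_1c_0$, we get $\Xi^Tc=-ue_1+o(u)$, which is nonzero for small $u>0$.

Under (3.3), the limit law of $(\Xi_p,d_1,\dots,d_n)$ has a positive density on $\mathbb R^{n\times m}\times(0,\infty)^n$. By continuity and (2.5), $\|U^Tv_{\hat\alpha}\|$ exceeds a positive constant with probability bounded away from zero. On this event $v_{\hat\alpha}^T\Sigma v_{\hat\alpha}$ is of order $p$, while $|v_{\hat\alpha}^T\mu|=O(p^{1/2})$. Now apply (3.4). □

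### B.7. Proof of Proposition 4.2

Within group $i$, give two observations an artificial label and solve (2.1) at rank $m_i$. The centered Gram matrix of this group converges to a matrix of the form (2.1), with $t_0=0$ and with $m_i$-dimensional scores that have a density. By Lemma A.2, the fitted values satisfy $\hat t_j-d_j\to0$ for $j\ge1$.

It follows that $M=G-H\operatorname{diag}(\hat t_j)H\to L_\Xi+\Delta a_0a_0^T$. Let $(PMP)_m$ be the best rank-$m$ approximation of $PMP$. Since $Pa_0=0$ and $P\Xi$ has rank $m$ almost surely,
$$\hat L:=MP\,(PMP)_m^\dagger\,PM\to H\Xi\Xi^TP(P\Xi\Xi^TP)^\dagger P\Xi\Xi^TH=L_\Xi.$$

Let $\hat c$ be the shortest vector satisfying the constraints in (2.2). The matrix $[h,1_n,\Xi]$ has full column rank, and $\hat L$ has rank at most $m$. So $\hat c$ converges and $\Xi_p^T\hat c\to0$. Define $T$ by (2.3). The claim follows from (B.3). □
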